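\documentclass[aps,pre,a4paper,10pt,onecolumn,showkeys,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Xor}{\Xi^{\mathrm{or}}}

\begin{document}

\title{Cleaning large-dimensional time-lagged covariance matrices for Gaussian samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{random matrix theory, non-Hermitian matrices, free probability, shrinkage estimators}

\begin{abstract}
We prove a counterpart of the Ledoit-P\'ech\'e shrinkage theorem for the non-symmetric, lag-one sample covariance matrix, cleaned by keeping its left and right eigenvectors and changing its complex eigenvalues. The data form a stationary Gaussian series of dimension $N$ and length $T$, with an arbitrary well-conditioned space-time covariance, and $N/T\to q<1/2$. Every fixed continuous shrinkage function that is not holomorphic in the bulk of the spectrum has diverging loss. If the spectrum is regular (sharp edges, and resolvent control in any holes), the optimal eigenvalues converge to the values of a holomorphic function, the unique solution of a linear integral equation. If moreover there are no holes and the correlations are uniformly summable in time, a polynomial estimator computed from the data approaches the oracle geometrically in its degree. We verify these spectral conditions for separable models with finitely many population eigenvalues, nonzero lag-one correlation and small $q$. The general results also hold for cross-covariances of independent Gaussian pairs with $q<1$.
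\end{abstract}

\maketitle

\section{Introduction}

When many quantities are recorded over time, one usually wants to know which of them lead and which follow. Let $y_0,\ldots,y_T\in\mathbb R^N$ be consecutive observations of a centered stationary system. The simplest description of its dynamics is the \textit{lagged covariance matrix} $\Gamma$, and the usual estimate of it is the \textit{sample estimator} $E$,
\begin{equation}\label{eq:E}
\Gamma=\mathbb E\,y_ty_{t-1}^{\top},\qquad E=\frac1T\sum_{t=1}^{T}y_ty_{t-1}^{\top}.
\end{equation}

In finance, $\Gamma$ measures lead-lag effects between assets. In neuroscience and ecology, it enters the inference of directed interactions. In climatology, it is used to extract oscillating modes. In all these fields $N$ may be comparable to $T$. The estimator $E$ is then noisy, and its eigenvalues spread over a two-dimensional region of the complex plane even when those of $\Gamma$ are real.

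For equal-time covariances, the optimal correction of the eigenvalues is known, also when the samples are correlated. Burda and Jarosz~\cite{BJ}, who treated the latter case, close their paper by asking whether the theory extends to non-symmetric correlations at lag one. We answer this for well-conditioned Gaussian data with $N/T\to q<1/2$. The answer differs in kind from the symmetric one. A fixed continuous shrinkage function has bounded loss only if it is \textit{holomorphic} in the bulk of the spectrum. Under a regularity condition on the spectrum, we find the optimal function and show that it is determined by the resolvent \textit{outside} the spectrum.

\section{Lagged covariance matrix estimators}

\subsection{Big data regime and nonlinear shrinkage}

We work in the limit
\begin{equation}
N,T\to\infty,\qquad N/T\to q>0,
\end{equation}
and write $\tr=N^{-1}\Tr$ and $\|X\|_2^2=\tr X^*X$. The operator norm is $\|X\|$, and $L$ denotes constants that may change from line to line.

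For a symmetric sample covariance matrix, one keeps the sample eigenvectors and replaces the eigenvalues $\lambda_i$ by new values $\xi_i$. Ledoit and P\'ech\'e~\cite{LP} found the limit of the optimal $\xi_i$ for independent samples; see~\cite{BBP} for a review and~\cite{LinPan} for results on individual eigenvalues. The formula was extended to auto-correlated samples in~\cite{BJ}. In both cases $\xi_i$ is read from the boundary value of the resolvent at $\lambda_i$. Because the eigenvectors are orthogonal, each $\xi_i$ can be optimized separately.

\subsection{Non-symmetric estimators}

The eigenvalue distribution of lagged matrices has been studied in~\cite{J,NT,BH}, among others. Benaych-Georges, Bouchaud and Potters~\cite{BGBP} found the optimal cleaning of the \textit{singular values} of a cross-covariance matrix. That procedure changes the eigenvectors. To preserve them, write $E=\sum_i\lambda_i|R_i\rangle\langle L_i|$ with $\langle L_i|R_j\rangle=\delta_{ij}$, and consider
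\begin{equation}\label{eq:RIE}
\Xi=\sum_{i=1}^N\xi_i|R_i\rangle\langle L_i|,\qquad \xi_i\in\mathbb C,
\end{equation}
with the \textit{loss} $\|\Xi-\Gamma\|_2^2$. In our models the eigenvalues are almost surely simple for large $N$, so (\ref{eq:RIE}) is the set of all matrices commuting with $E$.

The closest earlier work is that of Baron, Valigi and Rogers~\cite{BVR}, who study this class for independent pairs of samples. They write down the $N$ normal equations for the optimal $\xi_i$, estimate their right hand sides by a regularized diagrammatic calculation, and solve the system numerically. The matrix of the system consists of the eigenvector overlaps of Chalker and Mehlig~\cite{CM}. It is far from diagonal, and its diagonal entries grow like $N$, which is the obstacle to finding the limit of the solution.

\subsection{Oracle estimator}

The minimizer of the loss in the class (\ref{eq:RIE}) is the \textit{oracle estimator} $\Xor$, with eigenvalues $\xi_i^{\mathrm{or}}$. It is the orthogonal projection of $\Gamma$ onto the commutant of $E$. Our purpose is to find its limit and to estimate it without knowing $\Gamma$.

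We never invert the overlap matrix. Instead, we describe the commutant of the limiting operator. This shows that bounded loss forces holomorphy (Theorem~\ref{thm:hol}). For regular spectra, it also identifies the oracle (Theorem~\ref{thm:main}, the main result) and, when there are no holes, leads to a simple estimator (Theorem~\ref{thm:data}).

\section{Random matrix theory for lagged covariances}

\subsection{The models}

Fix $\delta\in(0,1)$. Call a centered real Gaussian array \textit{well-conditioned} if the joint covariance matrix of all its entries has spectrum in $[\delta,1/\delta]$. We treat three models together.
\begin{itemize}
\item[(L)] \textit{Lagged covariances.} The array $y_0,\ldots,y_T$ is stationary and well-conditioned, $E$ and $\Gamma$ are given by (\ref{eq:E}), and $q<1/2$. The covariance need not factorize into a spatial and a temporal part.
\item[(P)] \textit{Independent pairs.} The pairs $(x_t,y_t)\in\mathbb R^{2N}$ are i.i.d.\ and well-conditioned, $E=T^{-1}\sum_{t=1}^Tx_ty_t^\top$, $\Gamma=\mathbb E\,x_ty_t^\top$, and $q<1$.
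\item[(A)] \textit{Additive noise.} $E=\Gamma+\sigma G$, where $\Gamma$ is real, deterministic and of bounded norm, and $\sigma>0$ is fixed. Here $G$ is a \textit{Ginibre matrix}, with i.i.d.\ real $N(0,1/N)$ entries.
\end{itemize}
In both (L) and (P), the condition on $q$ asks for more than $2N$ observed vectors. Data for different $N$ are taken independent.

We assume throughout that the expected normalized trace of each word in $E,E^\top,\Gamma,\Gamma^\top$ converges. This can always be arranged by passing to a subsequence. By Gaussian concentration, the traces then converge almost surely, and $\|E\|$ stays bounded.

\subsection{A hidden Ginibre component}

The first step reduces all three models to a common form.

\begin{lemma}\label{lem:gin}
In models (L) and (P) there are $\sigma>0$ and, on an enlarged probability space, a Ginibre matrix $G$ and a matrix $E_0$ independent of it, such that
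\begin{equation}
E=E_0+\sigma G
\end{equation}
outside an event of exponentially small probability. For $q\le1/4$ one may take $\sigma=\sigma_0\sqrt q$, with any $\sigma_0>0$ below a threshold depending only on $\delta$.
\end{lemma}

The proof is in appendix~\ref{app:gin}. In model (A) we put $E_0=\Gamma$.

By asymptotic freeness~\cite{NS}, $(E_0,\Gamma,G)$ converges almost surely in $*$-moments to bounded operators $(a,\gamma,c)$ in a von Neumann algebra with a faithful normal tracial state $\tau$. Here $c$ is a standard circular element, $*$-free from $\mathcal B=W^*(a,\gamma)$, and the limit of $E$ is
\begin{equation}
e=a+\sigma c .
\end{equation}
No further subsequence is needed, because the free cumulants of $(a,\gamma)$ are determined by those of $(e,\gamma)$. We put $\mathcal M=W^*(\mathcal B,c)$ and $\langle x,y\rangle=\tau(y^*x)$.

\subsection{The limiting spectrum}

Define
\begin{equation}
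\kappa(z)=\sigma^2\tau\big(|z-a|^{-2}\big)\in(0,\infty],\qquad \Omega=\{z\in\mathbb C:\kappa(z)>1\}.
\end{equation}
The function $\kappa$ is lower semicontinuous, and real analytic off $\spec a$. The set $\Omega$ is open and bounded.

The eigenvalue distribution of $E$ converges almost surely to the Brown measure $\mu$ of $e$. This is due to \'Sniady~\cite{Sn} for complex noise, and extends to real noise by~\cite{TV}. The measure $\mu$ is absolutely continuous, its support is $\overline\Omega$, and its density is positive and continuous in $\Omega$; see~\cite{Zh,BYZ} and \cite[Theorem 2.5]{EJ}. We therefore call $\Omega$ the \textit{bulk}. A \textit{hole} is a bounded component of $\mathbb C\setminus\overline\Omega$.

We call the spectrum \textit{regular} if, for some admissible $\sigma$:
\begin{itemize}
\item[(R1)] $\spec a\subset\Omega$;
\item[(R2)] $\nabla\kappa\neq0$ wherever $\kappa=1$;
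\item[(R3)] each hole contains a point $z$ with $\limsup_N\|(z-E)^{-1}\|<\infty$ almost surely.
\end{itemize}
Conditions (R1) and (R2) are those under which Erd\H os and Ji~\cite{EJ} prove that the density jumps at every edge. Condition (R3) is empty when there are no holes. Regularity is not used before section~\ref{ss:main}.

\subsection{Free differential calculus}

From here to the end of section~\ref{s:shrink} we rescale so that $\sigma=1$. We recall some standard facts~\cite{V,BS,Sh}.

Let $\mathcal P$ be the algebra generated by $\mathcal B,c,c^*$, and let $\mathcal K=L^2(\mathcal B)$. Consider a monomial $b_0c_1b_1\cdots c_nb_n$, with $b_i\in\mathcal B$ and letters $c_i\in\{c,c^*\}$. Its \textit{Wick word} is obtained by subtracting its projection onto the polynomials of lower degree. Wick words with different sequences of letters are orthogonal. Those with a given sequence of $n$ letters span an isometric copy of $\mathcal K^{\otimes(n+1)}$.

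Words without $c^*$ need no subtraction. Their closed span is the \textit{holomorphic subspace}
\begin{equation}\label{eq:F}
\mathcal F=\bigoplus_{n\ge0}\mathcal K^{\otimes(n+1)}=\mathcal K\oplus(\mathcal K\otimes\mathcal F)\subset L^2(\mathcal M),
\end{equation}
where $b\otimes V$ stands for $bcV$.

The derivations $\partial,\bar\partial:\mathcal P\to\mathcal P\otimes\mathcal P$ vanish on $\mathcal B$ and satisfy $\partial c=\bar\partial c^*=1\otimes1$ and $\partial c^*=\bar\partial c=0$. They cut a Wick word into two at each letter $c$, respectively $c^*$. The adjoint $\partial^*$ joins two Wick words with a letter $c$. One has
\begin{align}
\tau(cx)&=(\tau\otimes\tau)(\bar\partial x),\label{eq:ibp}\\
\partial^*(x\otimes y)&=xcy-\big[(\id\otimes\tau)\bar\partial x\big]y-x\big[(\tau\otimes\id)\bar\partial y\big].\label{eq:div}
\end{align}
For $u\in\mathcal P\otimes\mathcal P$, let $\nabla u$ collect the four derivatives obtained by applying $\partial$ or $\bar\partial$ to either factor. Then
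\begin{equation}\label{eq:sko}
\|\partial^*u\|_2^2\le\|u\|_2^2+\|\nabla u\|_2^2 .
\end{equation}
Indeed, let $u_{jk}$ be the components of $u$ of bidegree $(j,k)$. The map $\partial^*$ is isometric on each of them, and $j+k+1$ bidegrees have the same total degree. So the left hand side is at most $\sum(j+k+1)\|u_{jk}\|_2^2$, which is the right hand side.

\section{Nonlinear shrinkage for lagged covariances}\label{s:shrink}

The limiting counterpart of the class (\ref{eq:RIE}) is the closed subspace
\begin{equation}
\mathcal H=\{Z\in L^2(\mathcal M):eZ=Ze\}.
\end{equation}
Since $\bar\partial e=0$, formal differentiation of $eZ=Ze$ gives $(e\otimes1)\bar\partial Z=\bar\partial Z(1\otimes e)$, which suggests $\bar\partial Z=0$. Differentiating an algebraic relation is a familiar device in free probability~\cite{CS,MSW}. Here, however, $Z$ is only square-integrable, and we need a cutoff whose derivatives stay bounded as it is removed.

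\subsection{A uniform bound on the cutoff}

\begin{lemma}\label{lem:cut}
Let $\mathcal N$ be a von Neumann algebra with a faithful normal tracial state, let $y\in\mathcal N$, and put $\Lambda=e\otimes1-1\otimes y$. Then $\Lambda$ and $\Lambda^*$ are injective. For every $\epsilon>0$, the operator $\Pi_\epsilon=\epsilon^2(\Lambda\Lambda^*+\epsilon^2)^{-1}$ satisfies
\begin{equation}
\|\partial\Pi_\epsilon\|_2\le1,\qquad\|\bar\partial\Pi_\epsilon\|_2\le1,
\end{equation}
where the derivatives act on the first factor.
\end{lemma}

\begin{proof}
Write $\tau$ for all product traces and $c$ for $c\otimes1$. Put $R=(\Lambda^*\Lambda+\epsilon^2)^{-1}$ and $\tilde R=(\Lambda\Lambda^*+\epsilon^2)^{-1}$. These inverses are sums of Neumann series that converge in norm together with their derivatives, so the calculus above applies to them. Derivatives lie in $\mathcal M\otimes\mathcal M\otimes\mathcal N$, and subscripts indicate the factors an operator occupies. The Leibniz rule is $\partial(uv)=(\partial u)v_{23}+u_{13}\partial v$.

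For $t\in\mathbb C$, let $\Lambda_t=\Lambda+(t-1)c$, with corresponding $R_t$ and $\tilde R_t$, and let $\phi(t)=\tau\log(\Lambda_t^*\Lambda_t+\epsilon^2)$. Then
\[
\frac{\partial\phi}{\partial t}=\tau(c\Lambda_t^*\tilde R_t),\qquad
\frac{\partial^2\phi}{\partial t\,\partial\bar t}=\epsilon^2\tau(R_tc^*\tilde R_tc)\ge0 .
\]
The law of $c$ is invariant under rotations, so $\phi$ is radial. Being subharmonic, it is a convex function of $\log|t|$. Since $\phi\le2\log|t|+O(1)$ at infinity, its slope in this variable never exceeds $2$. At $t=1$ this says that $\tau(c\Lambda^*\tilde R)\le1$.

From $\bar\partial\Lambda=0$ and $\bar\partial\Lambda^*=1$ we get
\[
\bar\partial\tilde R=-\tilde R_{13}\Lambda_{13}\tilde R_{23},\qquad
\bar\partial(\Lambda^*\tilde R)=\epsilon^2R_{13}\tilde R_{23}.
\]
Integration by parts (\ref{eq:ibp}) therefore gives
\begin{equation}\label{eq:key}
\epsilon^2\tau(R_{13}\tilde R_{23})\le1 .
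\end{equation}
As $\Lambda^*\tilde R^2\Lambda\le R$ and $\epsilon^2\tilde R^2\le\tilde R$,
\[
\|\bar\partial\Pi_\epsilon\|_2^2=\epsilon^4\tau\big((\Lambda^*\tilde R^2\Lambda)_{13}\tilde R_{23}^2\big)\le\epsilon^2\tau(R_{13}\tilde R_{23})\le1 .
\]
The derivative $\partial\Pi_\epsilon$ is the adjoint of $\bar\partial\Pi_\epsilon$ with the first two factors exchanged, so it has the same norm.

It remains to prove injectivity. The kernel projections $p$ and $\tilde p$ of $\Lambda$ and $\Lambda^*$ have equal traces. Put $n=(\tau\otimes\id)p$ and $\tilde n=(\tau\otimes\id)\tilde p$. Multiplying (\ref{eq:key}) by $\epsilon^2$ and letting $\epsilon\to0$ gives $\tau(n\tilde n)=0$.

Suppose $p\ne0$, and let $s$ be the support of $n$, so that $p\le1\otimes s$. Replace $(\mathcal N,y)$ by $(s\mathcal Ns,sys)$. The new kernel projection dominates $p$, so the new $n$ has full support. Hence the new $\tilde n$ is zero, which contradicts the equality of traces.
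\end{proof}

The lemma also holds with $\mathcal M$ replaced by its opposite algebra $\mathcal M^{\mathrm{op}}$, in which $c$ is again circular and free from $\mathcal B$.

\subsection{The commutant}

\begin{lemma}\label{lem:comm}
$\mathcal H\subset\mathcal F$.
\end{lemma}

\begin{proof}
Take $\mathcal N=\mathcal M^{\mathrm{op}}$ and $y=e$, so that $\Lambda(x\otimes x')=ex\otimes x'-x\otimes x'e$. Since $\bar\partial e=0$, formula (\ref{eq:div}) gives
\begin{equation}
\partial^*(\Lambda v)=[e,\partial^*v]
\end{equation}
for $v\in\mathcal P\otimes\mathcal P$. By (\ref{eq:sko}), this extends to $v=\Lambda^*\tilde Ru$ with $u\in\mathcal P\otimes\mathcal P$, for which $\Lambda v=u-\Pi_\epsilon u$. Hence, for $Z\in\mathcal H$,
\[
\tau(Z\,\partial^*u)=\tau\big(Z\,\partial^*(\Pi_\epsilon u)\big).
\]

Apply Lemma~\ref{lem:cut} in each of the two factors. Together with the Leibniz rule and (\ref{eq:sko}), it shows that $\partial^*(\Pi_\epsilon u)$ is bounded in $L^2$ as $\epsilon\to0$. Since $\Lambda^*$ is injective, $\Pi_\epsilon u\to0$ in $L^2$. So $\langle\partial^*(\Pi_\epsilon u),x\rangle=\langle\Pi_\epsilon u,\partial x\rangle\to0$ for each $x\in\mathcal P$, and $\partial^*(\Pi_\epsilon u)\to0$ weakly.

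Thus $\tau(Z\,\partial^*u)=0$ for all $u$. The adjoints $(\partial^*u)^*$ include all Wick words that contain a letter $c^*$, so $Z\in\mathcal F$.
\end{proof}

The next lemma attaches to each $Z\in\mathcal H$ an ordinary holomorphic function, its remainder upon division by $e-z$.

\begin{lemma}\label{lem:division}
For $Z\in\mathcal H$ and $z\in\Omega$ there are unique $f_Z(z)\in\mathbb C$ and $W(z)\in\mathcal H$ such that
\begin{equation}\label{eq:division}
Z=f_Z(z)+(e-z)W(z).
\end{equation}
Both depend holomorphically on $z\in\Omega$.
\end{lemma}

\begin{proof}
Decompose $V\in\mathcal H$ as $V_0+V'$ according to (\ref{eq:F}). The part of $eV=Ve$ that lies in $\mathcal K\otimes\mathcal F$ reads
\begin{equation}\label{eq:rec}
(a\otimes1)V'-V'(1\otimes e)=V_0\otimes1-1\otimes V .
\end{equation}
Take the commutator with $1\otimes e$. The right hand side disappears, so $X=[1\otimes e,V']$ satisfies $(a\otimes1)X=X(1\otimes e)$. Lemma~\ref{lem:cut}, for $\mathcal M^{\mathrm{op}}$ and $\mathcal N=\mathcal B$, gives $X=0$. Thus $V'\in\mathcal K\otimes\mathcal H$. For $h\in\mathcal B$, the formula
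\[
D_hV=\big(\tau(h\,\cdot)\otimes\id\big)V'
\]
therefore defines an operator on $\mathcal H$, of norm at most $\|h\|_2$. If $\tau(h)=1$, applying $\tau(h\,\cdot)\otimes\id$ to (\ref{eq:rec}) gives
\begin{equation}\label{eq:rec2}
\big(1-D_{h(z-a)}\big)V=\tau(hV_0)+(e-z)D_hV .
\end{equation}

Let $z_0\in\Omega$ and $x=z_0-a$. For small $\epsilon>0$ we have $\theta=\tau((xx^*+\epsilon)^{-1})>1$. Choose $h=\theta^{-1}(xx^*+\epsilon)^{-1}$. Then $\tau(h)=1$ and $\|hx\|_2^2\le1/\theta<1$. So $1-D_{h(z-a)}$ has an inverse that is holomorphic in $z$ near $z_0$. Substituting $V=(1-D_{h(z-a)})^{-1}Z$ in (\ref{eq:rec2}) gives a holomorphic solution of (\ref{eq:division}) near $z_0$.

For uniqueness, note that $e-z$ is injective by Lemma~\ref{lem:cut} with $\mathcal N=\mathbb C$. It is thus enough to rule out $(z-e)V=1$ with $V\in\mathcal F$. This equation gives $(z-a)V_0=1$ and $((z-a)\otimes1)V'=1\otimes V$. Then $z-a$ has dense range, hence is injective, so $V_0=(z-a)^{-1}$ and $V'=V_0\otimes V$. It follows that $\|V\|_2^2=\kappa(z)(1+\|V\|_2^2)$, which is impossible when $\kappa(z)>1$.
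\end{proof}

\subsection{Shrinkage must be holomorphic}

To return to the eigenvalues of finite matrices, we use the results of Haagerup and Schultz~\cite{HS}. Let $x$ be an element of a II$_1$ factor, with Brown measure $\mu_x$.
\begin{itemize}
\item[(HS1)] For each Borel set $B$ there is a unique $x$-invariant projection $p_B$ of trace $\mu_x(B)$ such that the restriction of $x$ to $p_B$ has Brown measure concentrated on $B$. It belongs to $W^*(x)$.
\item[(HS2)] If $B$ is the closed disc of radius $r$ about $0$, the range of $p_B$ consists of the limits of sequences of vectors $v_n$ with $\limsup\|x^nv_n\|^{1/n}\le r$.
\item[(HS3)] The operators $|x^n|^{1/n}$ converge strongly. The spectral projection of the limit on $[0,r]$ is the projection in (HS2).
\end{itemize}
We also need
\begin{equation}\label{eq:weyl}
|\tau(y)|\le\tau\big(|y^n|^{1/n}\big),\qquad y\in L^1 .
\end{equation}
For bounded $y$ this follows from $\tau(y)=\int\lambda\,\dd\mu_y$ and Weyl's inequality $\int|\lambda|^{1/n}\dd\mu_{y^n}\le\tau(|y^n|^{1/n})$~\cite{Br}. Both sides are continuous on $L^1$, by H\"older's inequality and the subadditivity of $\tau(|\cdot|^{1/n})$~\cite{FK}.

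\begin{theorem}\label{thm:hol}
In each of the models (L), (P), (A), the following holds almost surely. Let the $\xi_i$ in (\ref{eq:RIE}) be arbitrary; they may depend on the data and on $\Gamma$. If the loss is bounded along a subsequence, then along it every weak limit point of
\[
\nu_N=\frac1N\sum_i\xi_i\delta_{\lambda_i}
\]
coincides on $\Omega$ with $f\mu$, for some function $f$ holomorphic in $\Omega$.

In particular, if $\xi_i=f(\lambda_i)$ for a fixed continuous $f:\mathbb C\to\mathbb C$ that is not holomorphic in $\Omega$, then $\|\Xi-\Gamma\|_2\to\infty$.
\end{theorem}

\begin{proof}
Suppose that $\|\Xi\|_2$ is bounded and $\nu_N\to\nu$. By Schur's inequality, $N^{-1}\sum|\xi_i|^2\le\|\Xi\|_2^2$. So $\nu$ has a density in $L^2(\mu)$, and $\nu_N(B)\to\nu(B)$ for every disc $B$.

The tracial ultraproduct of the matrix algebras along this subsequence is a II$_1$ factor containing $\mathcal M$. On it, the functional $(X_N)\mapsto\lim\tr(\Xi X_N)$ is bounded for $\|\cdot\|_2$ and vanishes on commutators with $e$. Its restriction to $\mathcal M$ is therefore $\tau(Z\,\cdot)$ for some $Z\in\mathcal H$. We show that the density of $\nu$ on $\Omega$ is $f_Z$.

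Fix $z\in\Omega$, and let $B$ be the closed disc of small radius $r$ about $z$. Let $P_N$ be the orthogonal projection onto the span of the $|R_i\rangle$ with $\lambda_i\in B$. Then $p=(P_N)$ is $e$-invariant and has trace $\mu(B)$. Replacing $\log|X|$ by the larger $\frac12\log(|X|^2+\epsilon)$, passing to the limit and letting $\epsilon\to0$, we get for almost every $w$
\[
\tau\big(p\log|p(w-e)p|\big)\ge\int_B\log|w-\lambda|\,\dd\mu(\lambda),
\]
with the logarithm taken in the corner algebra. The same holds for $1-p$ and $\mathbb C\setminus B$. The Fuglede-Kadison determinant of a block triangular operator factorizes~\cite{Br}, so the sum of the two inequalities is an equality. Hence both are equalities, and the restriction of $e$ to $p$ has Brown measure concentrated on $B$. By (HS1), $p=p_B\in\mathcal M$. Since $\tr(\Xi P_N)=\nu_N(B)$, Lemma~\ref{lem:division} yields
\begin{equation}\label{eq:nuB}
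\nu(B)=\tau(Zp)=f_Z(z)\mu(B)+\tau(Wxp),\qquad x=e-z,\quad W=W(z).
\end{equation}

Let $p_n$ be the spectral projection of $|x^n|^{1/n}$ on $[0,r]$. By (HS3) and $\mu(\partial B)=0$, we have $p_n\to p$ strongly. Thus $Wp_n\to Wp$ in $L^2$, while $\|x^nWp_n\|_2=\|Wx^np_n\|_2\le r^n\|W\|_2$. By (HS2), $Wp=pWp$. Consequently $Wp$ commutes with $xp$, and $(Wxp)^n=(Wp)^n(xp)^n$. Now (\ref{eq:weyl}), H\"older's inequality and (HS3) for $xp$ give
\[
|\tau(Wxp)|\le\|Wp\|_2\lim_{n\to\infty}\tau\big(|(xp)^n|^{2/n}\big)^{1/2}\le\|Wp\|_2\,r\,\mu(B)^{1/2}.
\]

As $r\to0$, the ratio $r^2/\mu(B)$ stays bounded and $\|Wp\|_2\to0$. By (\ref{eq:nuB}), $\nu(B)/\mu(B)\to f_Z(z)$. Lebesgue's differentiation theorem proves the first claim. For the second, $\nu=f\mu$, so a bounded subsequence would force $f=f_Z$ on $\Omega$.
\end{proof}

Suppose, for instance, that $\Gamma$ is known to have real spectrum. It is tempting to discard the imaginary parts of the sample eigenvalues. Theorem~\ref{thm:hol} shows that the loss then diverges, while that of the uncleaned $E$ stays bounded.

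\subsection{The optimal shrinkage function}\label{ss:main}

Assume now that the spectrum is regular, and write $r_z=(z-a)^{-1}$. By (R1) and (R2), $\partial\Omega=\{\kappa=1\}$ consists of finitely many disjoint analytic curves, and $\mathbb C\setminus\overline\Omega=\{\kappa<1\}$. For $b\in\mathcal B$, the element $bc$ is $R$-diagonal and has spectral radius $\|b\|_2$~\cite{HL}. Hence $\spec e=\overline\Omega$, and
\begin{equation}\label{eq:res}
(z-e)^{-1}=\sum_{n\ge0}(r_zc)^nr_z,\qquad z\notin\overline\Omega .
\end{equation}
Outside $\overline\Omega$ we define two transforms,
\begin{equation}
k(z,w)=\big\langle(z-e)^{-1},(w-e)^{-1}\big\rangle,\qquad
\ell(w)=\big\langle\gamma,(w-e)^{-1}\big\rangle .
\end{equation}
They depend only on the limit of $(E,\Gamma)$. With $K(z,w)=\langle r_z,r_w\rangle$, the expansion (\ref{eq:res}) gives
\begin{equation}\label{eq:kl}
k(z,w)=\frac{K(z,w)}{1-K(z,w)},\qquad\ell(w)=\langle\gamma,r_w\rangle .
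\end{equation}

\begin{theorem}\label{thm:main}
In any of the models (L), (P), (A), assume that the spectrum is regular. Up to shrinking its domain, there is a unique function $f_*$, holomorphic in a neighborhood of $\overline\Omega$, such that
\begin{equation}\label{eq:main}
\frac1{2\pi\ii}\oint f_*(z)\,k(z,w)\,\dd z=\ell(w)\qquad\text{for all }w\notin\overline\Omega ,
\end{equation}
where the contour closely surrounds $\overline\Omega$. Set $f_*=0$ outside a small fixed neighborhood of $\overline\Omega$. Then, almost surely,
\begin{equation}\label{eq:conv}
\frac1N\sum_{i=1}^N\big|\xi_i^{\mathrm{or}}-f_*(\lambda_i)\big|^2\to0,\qquad
\|\Xor-\Gamma\|_2\to\|f_*(e)-\gamma\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $Z$ be the orthogonal projection of $\gamma$ onto $\mathcal H$, and let $f=f_Z$. For small $\eta>0$, we have $\kappa>1+\eta$ on $\spec a$, and $\nabla\kappa\ne0$ on the compact collar $\mathcal U=\{|\kappa-1|\le\eta\}$. For $|t-1|\le\eta$, let $\mathcal C_t$ be the oriented boundary of $\{\kappa>t\}$.

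\textit{Step 1: a Cauchy formula.} Denote by $Z_n$ and $W_n$ the components of degree $n$ of $Z$ and $W(z)$. For $z\in\Omega\setminus\spec a$, equation (\ref{eq:division}) reads $W_n=r_z(f(z)\delta_{n0}+cW_{n-1}-Z_n)$, with $W_{-1}=0$. Hence
\[
W_n=f(z)(r_zc)^nr_z-\sum_{j=0}^n(r_zc)^{n-j}r_zZ_j .
\]
Integrate over $\mathcal C_t$ with $1<t\le1+\eta$. The left hand side is holomorphic in $\Omega$ and contributes nothing. Expanding at infinity, $\oint(r_zc)^jr_z\,\dd z=2\pi\ii\,\delta_{j0}$. Therefore
\begin{equation}\label{eq:Zn}
Z_n=\frac1{2\pi\ii}\oint_{\mathcal C_t}f(z)(r_zc)^nr_z\,\dd z .
\end{equation}
For $w\notin\overline\Omega$ the resolvent $(w-e)^{-1}$ belongs to $\mathcal H$, so $\ell(w)=\langle Z,(w-e)^{-1}\rangle$. If also $t\kappa(w)<1$, then $|K(z,w)|<1$ on $\mathcal C_t$. Summing over $n$ gives
\begin{equation}\label{eq:inner}
\ell(w)=\frac1{2\pi\ii}\oint_{\mathcal C_t}f(z)\frac{K(z,w)}{1-K(z,w)}\,\dd z .
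\end{equation}

\textit{Step 2: continuation across the edge.} For $w\in\partial\Omega$, the resolvent identity gives
\[
1-K(z,w)=(z-w)Q(z,w),\qquad Q(z,w)=\langle r_zr_w,r_w\rangle .
\]
The function $Q$ has no zero on $\partial\Omega\times\partial\Omega$. On the diagonal it equals $-\partial\kappa/\partial z$, which is nonzero by (R2). Off the diagonal, $r_z$ and $r_w$ are distinct unit vectors, so $K\ne1$. After decreasing $\eta$, it has no zero on $\mathcal U\times\partial\Omega$.

By the implicit function theorem and compactness, for $w$ near $\partial\Omega$ the equation $K(z,w)=1$ has exactly one root $z=\zeta(w)$ in $\mathcal U$. This root is simple, is antiholomorphic in $w$, and equals $w$ on $\partial\Omega$. Since $K(w,z)=\overline{K(z,w)}$, the map $\zeta$ is an involution; it is the reflection in $\partial\Omega$. By the Cauchy-Schwarz inequality, $\kappa(\zeta(w))\ge1/\kappa(w)$.

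For $w$ just outside $\overline\Omega$, move the contour in (\ref{eq:inner}) to $\mathcal C_{1+\eta}$. It crosses this one pole, and we obtain
\[
\frac{f(\zeta(w))}{K_z(\zeta(w),w)}
=\frac1{2\pi\ii}\oint_{\mathcal C_{1+\eta}}f(z)\frac{K(z,w)}{1-K(z,w)}\,\dd z-\langle\gamma,r_w\rangle ,
\]
where $K_z=\partial K/\partial z$. The right hand side and $K_z(\zeta(w),w)$ are antiholomorphic in a full neighborhood of $\partial\Omega$. Composing with $\zeta$, we see that $f$ extends holomorphically to a neighborhood of $\overline\Omega$. Call the extension $f_*$.

We may now take $t<1$ in (\ref{eq:Zn}) and sum over $n$ by (\ref{eq:res}). This gives $Z=f_*(e)$, and hence (\ref{eq:main}). If $g$ is the difference of two solutions, then $g(e)$ is orthogonal to all resolvents, and so to itself. By the spectral mapping theorem, $g=0$ on $\overline\Omega$.

\textit{Step 3: finite $N$.} This step uses the Hilbert space argument behind the mean ergodic theorem. The vector $\gamma-f_*(e)$ is orthogonal to the kernel of $X\mapsto[e,X]$, so it lies in the closure of the range of the adjoint map. Given $\epsilon>0$, there is thus a $*$-polynomial $v$ in $a,\gamma,c$ with
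\[
\|\gamma-f_*(e)-[e^*,v]\|_2<\epsilon .
\]
Let $V$ be the same polynomial in $E_0,\Gamma,G$. Let $g$ be a rational function whose finite poles are among the points in (R3). At these points the resolvents of $E$ are bounded, hence uniformly approximable by $*$-polynomials. Convergence of moments gives
\[
\limsup_N\|\Gamma-g(E)-[E^\top,V]\|_2\le\|f_*(e)-g(e)\|_2+\epsilon .
\]
Project onto the commutant of $E$. The projection sends $\Gamma$ to $\Xor$, fixes $g(E)$ and annihilates $[E^\top,V]$. As $\epsilon$ is arbitrary,
\begin{equation}\label{eq:approx}
\limsup_N\|\Xor-g(E)\|_2\le\|f_*(e)-g(e)\|_2 .
\end{equation}

By Runge's theorem, such functions $g$ approximate $f_*$ uniformly on a fixed neighborhood of $\overline\Omega$. This proves the second limit in (\ref{eq:conv}). For the first, Schur's inequality gives
\[
\frac1N\sum_i|\xi_i^{\mathrm{or}}-g(\lambda_i)|^2\le\|\Xor-g(E)\|_2^2 .
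\]
Only $o(N)$ eigenvalues lie outside the neighborhood, and $|g(\lambda_i)|\le\|g(E)\|$ is bounded. Letting $g\to f_*$ completes the proof.
\end{proof}

Equation (\ref{eq:main}) takes the place of the Ledoit-P\'ech\'e formula. The oracle adjusts $N$ eigenvalues separately, with full knowledge of $\Gamma$. In the limit it does no better than a single holomorphic function, fixed by two transforms evaluated outside the spectrum.

\section{Oracle estimation from data}

\subsection{Polynomial shrinkage}

The kernel $k$ involves only the limit of $E$. When there are no holes, the unknown $\Gamma$ enters (\ref{eq:main}) only through the limits of the numbers $\tr(\Gamma^\top E^j)$. Call estimates $\hat\ell_j$ \textit{consistent} if $\hat\ell_j-\tr(\Gamma^\top E^j)\to0$ almost surely for each $j$. Given a degree $d$, solve $d+1$ linear equations and set
\begin{equation}\label{eq:alg}
\sum_{j=0}^d\tr\big((E^i)^\top E^j\big)\beta_j=\hat\ell_i\quad(0\le i\le d),\qquad
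\Xi_d=\sum_{j=0}^d\beta_jE^j .
\end{equation}
This requires neither a diagonalization nor a density estimate.

\begin{theorem}\label{thm:data}
In any of the models (L), (P), (A), assume that the spectrum is regular and has no holes, and that the $\hat\ell_j$ are consistent. There are $L<\infty$ and $\theta<1$ such that, almost surely, for every $d$,
\begin{equation}
\limsup_N\|\Xi_d-\Xor\|_2\le L\theta^d .
\end{equation}
\end{theorem}

\begin{proof}
The powers of $e$ are linearly independent, because $\spec e$ is infinite. So the $\beta_j$ converge to the coefficients of the polynomial $g_d$ for which $g_d(e)$ is the projection of $\gamma$ onto the span of $1,\ldots,e^d$. This span lies in $\mathcal H$, so $g_d(e)$ is also the projection of $f_*(e)$.

For small $\epsilon$, the compact set $\{\kappa\ge1-\epsilon\}$ has connected complement, and $f_*$ is holomorphic near it. By the Bernstein-Walsh theorem~\cite{R}, polynomials of degree $d$ approximate $f_*$ uniformly on this set with geometrically small error. Hence $\|f_*(e)-g_d(e)\|_2\le L\theta^d$, and (\ref{eq:approx}) gives the claim.
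\end{proof}

We give two constructions of consistent estimates.

\subsection{Mar\v cenko-Pastur equation at lag one}

Consider the \textit{sandwich model} of~\cite{BJ},
\begin{equation}\label{eq:sandwich}
\mathbb E\,y_{it}y_{js}=C_{ij}A_{ts},\qquad A_{ts}=\int_{-\pi}^{\pi}S(\omega)\,\mathrm e^{\ii(t-s)\omega}\frac{\dd\omega}{2\pi},
\end{equation}
where $S$ is fixed, even, continuous and strictly positive, and the spectrum of $C$ lies in a fixed compact subset of $(0,\infty)$. Assume $\alpha=A_{10}\ne0$. Then $\Gamma=\alpha C$. Put
\[
b(\omega)=S(\omega)\,\mathrm e^{\ii\omega},\qquad
\psi(u)=\int_{-\pi}^{\pi}\frac{ub(\omega)}{1-ub(\omega)}\frac{\dd\omega}{2\pi}=\alpha u+\cdots,
\]
and let $\chi$ be the inverse power series of $\psi$. Write $\mathcal G=(z-E)^{-1}$ and $m=\tr(E\mathcal G)$. Then
\begin{equation}\label{eq:MP}
q\tr(C\mathcal G)\simeq\chi(qm),\qquad
E\mathcal G\simeq C(\tilde z-C)^{-1},\qquad\frac{\tilde z}{z}=\frac{\chi(qm)}{qm}.
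\end{equation}
Here $\simeq$ means that each coefficient of the difference, expanded in $1/z$, tends to zero almost surely. Matrices are first traced against a bounded deterministic matrix $F$.

To prove this, write $E=T^{-1}UBU^\top$. The matrix $U$ has independent $N(0,C)$ columns, and $B=\sqrt AJ^\top\sqrt A$, where $J$ has ones just above the diagonal and zeros elsewhere. By Szeg\H o's theorem, $B$ converges in $*$-moments to the function $b$. For bounded deterministic $M$, put $h(M,F)=T^{-1}\tr(UMU^\top\mathcal GF)$. Gaussian integration by parts in the first $U$, and concentration of traces, give
\[
h(M,F)\simeq\tr(C\mathcal GF)\big[T^{-1}\Tr M+q\,h(BM,1)\big].
\]
The remaining contraction contains only one trace and is $O(1/T)$. Iterating with $F=1$ gives $qm=q\,h(B,1)\simeq\psi(u)$, where $u=q\tr(C\mathcal G)$. Taking $M=B$ and general $F$ then gives $E\mathcal G\simeq(qm/u)C\mathcal G$. As $E\mathcal G=z\mathcal G-1$, (\ref{eq:MP}) follows.

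The matrix Mar\v cenko-Pastur equation used in~\cite{BJ} thus keeps its form at lag one, with $S(\omega)$ replaced by $S(\omega)\mathrm e^{\ii\omega}$. We have derived it only near infinity, and by Theorem~\ref{thm:data} this is enough. When $A$ is known, consistent estimates are given by
\begin{equation}\label{eq:lMP}
\sum_{j\ge0}\hat\ell_jz^{-j-1}=\frac\alpha q\,\chi\big(qm(z)\big).
\end{equation}

\subsection{Cross-validation}

For a general, unknown covariance we use one fold of the moving-window scheme of~\cite{BBP,BJ}, with a gap between the windows. In model (L), assume that the correlations are uniformly summable,
\begin{equation}\label{eq:mix}
\epsilon_n=\sup_N\sum_{j\ge n}\big\|\mathbb E\,y_{j}y_0^\top\big\|\to0\qquad(n\to\infty).
\end{equation}
Take $n=\lfloor\sqrt T\rfloor$ and define
\begin{equation}\label{eq:CV}
E^{\mathrm{train}}=\frac1T\sum_{t\le T-2n}y_ty_{t-1}^\top,\qquad
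E^{\mathrm{test}}=\frac1n\sum_{t>T-n}y_ty_{t-1}^\top,\qquad
\hat\ell_j=\tr\big[(E^{\mathrm{test}})^\top(E^{\mathrm{train}})^j\big].
\end{equation}

These estimates are consistent. To see this, subtract from the training samples their conditional expectation given the test samples. Call the resulting lagged matrix $\tilde E$; it is independent of $E^{\mathrm{test}}$. The subtracted Gaussian array has covariance at most $\epsilon_n^2/\delta$, so as a matrix it has norm $O(\epsilon_n\sqrt T)$. Hence $\|\tilde E-E^{\mathrm{train}}\|\to0$.

Since $\tr|E^{\mathrm{test}}|\le(Nn)^{-1}\sum_{t\ge T-n}|y_t|^2$ is bounded, we may replace $E^{\mathrm{train}}$ by $\tilde E$ in $\hat\ell_j$. Conditionally on $\tilde E$, concentration of Gaussian quadratic forms gives $\tr[(E^{\mathrm{test}}-\Gamma)^\top\tilde E^j]\to0$. Finally, $E-E^{\mathrm{train}}$ has bounded norm and rank $o(N)$, so $\tr[\Gamma^\top(\tilde E^j-E^j)]\to0$. All exceptional probabilities are summable.

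The same construction works in model (P), with $x_ty_t^\top$ in place of $y_ty_{t-1}^\top$ and with no condition (\ref{eq:mix}). In both cases $\Xi_d$ keeps the eigenvectors of the full-sample matrix $E$, and is compared with the full-sample oracle.

\section{Examples}

\subsection{Example 1: a cyclic lead-lag chain}

In model (A), let $\Gamma$ be the cyclic permutation matrix and let $\sigma>1$. Then $a=\gamma$ is a Haar unitary and $\kappa(z)=\sigma^2/\big||z|^2-1\big|$. The spectrum is regular, and $\Omega$ is the disc of radius $\sqrt{1+\sigma^2}$. Restoring $\sigma$ in (\ref{eq:kl}), we have $k=K/(1-\sigma^2K)$ with $K=1/(z\bar w-1)$, so
\[
k(z,w)=\frac1{z\bar w-1-\sigma^2},\qquad\ell(w)=\frac1{\bar w^2}.
\]
The solution of (\ref{eq:main}) is $f_*(z)=z/(1+\sigma^2)$, and the oracle loss tends to $\sigma^2/(1+\sigma^2)$. Here no choice of eigenvalues asymptotically improves on linear shrinkage.

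\subsection{Example 2: a symmetric signal}

In model (A), let $\Gamma$ be symmetric, with finitely many fixed eigenvalues $\gamma_j$ in limiting proportions $\pi_j>0$. Then $\kappa(z)=\sigma^2\sum_j\pi_j|z-\gamma_j|^{-2}$, so (R1) holds. A rational function on $\mathbb R^2$ has finitely many critical values, so (R2) holds for all but finitely many $\sigma$. There are no holes, since $\kappa$ decreases with $|\mathrm{Im}\,z|$. Theorem~\ref{thm:main} therefore applies at all but finitely many noise levels.

\subsection{Example 3: the lagged sandwich model}

\begin{proposition}\label{prop:reg}
In the model (\ref{eq:sandwich}) with $\alpha\ne0$, let $C$ have finitely many fixed eigenvalues $C_j>0$, in limiting proportions $\pi_j>0$. There is $q_0>0$ such that for $0<q<q_0$ the spectrum is regular and has no holes.
\end{proposition}

The proof is in appendix~\ref{app:reg}. For these models, Theorems~\ref{thm:main} and~\ref{thm:data} hold with no further assumption, using (\ref{eq:lMP}). An instance is a two-level $C$ with exponentially decaying auto-correlations. There (\ref{eq:mix}) holds as well, so (\ref{eq:alg}) and (\ref{eq:CV}) approach the oracle with neither $C$ nor $A$ known.

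\section{Conclusions}

The main result is the description (\ref{eq:main}), (\ref{eq:conv}) of the optimal eigenvalue cleaning of a lagged covariance matrix, for well-conditioned Gaussian data with $q<1/2$ and a regular spectrum. It rests on the fact that the square-integrable operators commuting with the limit of $E$ are holomorphic, which holds without regularity. When the regular spectrum has no holes and the correlations are uniformly summable, the oracle is approached by a polynomial in $E$ computed from the data alone.

Several questions remain. The bound $q<1/2$ comes only from Lemma~\ref{lem:gin}, and we do not know whether the theorems extend to larger $q$. For the lagged model we have verified regularity only in the setting of Proposition~\ref{prop:reg}. Theorem~\ref{thm:main} does not cover critical edges, where two parts of the spectrum touch. Finally, we have obtained no rate of convergence in $N$, and we have not treated non-Gaussian data.

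\appendix

\section{The Ginibre component of a lagged matrix}\label{app:gin}

We prove Lemma~\ref{lem:gin}. Write $\|M\|_F^2=\Tr M^\top M$. It is enough to condition on a part of the data, given which $E$ is Gaussian, and to show that outside an exponentially unlikely event
\begin{equation}\label{eq:var}
\mathrm{Var}\big(\Tr M^\top E\big)\ge\frac{\|M\|_F^2}{LT}\qquad\text{for all real }M .
\end{equation}
The conditional covariance of $E$ then dominates that of $\sigma G$ for $\sigma^2<q/L$ and large $N$, so an independent summand $\sigma G$ can be split off. All constants below depend only on $\delta$ and on an upper bound for $q$ that is less than $1/2$ in model (L), or less than $1$ in model (P).

We use a standard fact. If $X$ is a well-conditioned $N\times n$ Gaussian matrix with $N\le(1-\epsilon)n$, then its singular values lie in $[\sqrt n/L,L\sqrt n]$ with exponentially high probability. The upper bound is the usual net estimate. For the lower bound, $X^\top v$ has density at most $(2\pi\delta)^{-n/2}$ for each unit vector $v$, so $\mathbb P(|X^\top v|\le\eta\sqrt n)\le(L\eta)^n$. A net of mesh proportional to $\eta$ has at most $(L/\eta)^N$ points, and it suffices to take $\eta$ small.

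In model (P), condition on $Y=[y_1,\ldots,y_T]$. The conditional covariance of the $x_t$ is at least $\delta$, so the variance is at least $\delta T^{-2}\|MY\|_F^2$. This gives (\ref{eq:var}).

In model (L), let $n=\lfloor T/2\rfloor+1$, set $y_{T+1}=0$, and put
\[
V=[y_0,y_2,\ldots,y_{2n-2}],\qquad U=[y_1,y_3,\ldots,y_{2n-1}].
\]
With the $n\times n$ shift $J$ we have $TE=UV^\top+V(UJ)^\top$, which is linear in $V$. Given $U$, the array $V$ has covariance at least $\delta$. The variance in (\ref{eq:var}) is therefore at least $\delta T^{-2}\|M^\top U+MUJ\|_F^2$, and we must show that
\begin{equation}\label{eq:syl}
\|M^\top U+MUJ\|_F\ge\sqrt T\,\|M\|_F/L .
\end{equation}

Since $N/n\to2q<1$, the matrix $P=(UU^\top)^{1/2}$ has spectrum in $[\sqrt T/L,L\sqrt T]$. Put $O=P^{-1}U$ and $H=OJO^\top$. We first bound the powers of $H$.

Fix $\epsilon>0$ with $2q<1-4\epsilon$, and let $|\omega|=1$. The matrix $1-\omega J$ differs by rank one from a circulant. So at most $\epsilon n$ of its singular values lie below a positive constant depending only on $\epsilon$. Let $F\subset\mathbb R^n$ be the orthogonal complement of the real and imaginary parts of the corresponding right singular vectors, and of the last basis vector. Then $\dim F\ge(1-3\epsilon)n$, and the restriction of $U$ to $F$ is a well-conditioned Gaussian matrix. Hence
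\[
|(1-\omega J)U^\top v|\ge\sqrt T\,|v|/L\qquad(v\in\mathbb C^N).
\]
A fixed finite net of the circle makes this bound simultaneous in $\omega$. For a unit vector $v$, the vector $x=O^\top v$ is also a unit vector, and
\[
2-2\,\mathrm{Re}(\omega\,v^*Hv)\ge|(1-\omega J)x|^2\ge1/L .
\]
Thus the numerical radius of $H$ is at most a constant $\theta<1$. The power inequality for the numerical radius~\cite{P} gives $\|H^j\|\le2\theta^j$.

Now put $\tilde M=PMP$ and
\[
R=P(M^\top U+MUJ)O^\top=\tilde M^\top+\tilde MH .
\]
Then $R^\top-H^\top R=\tilde M-H^\top\tilde MH$, and so
\[
\tilde M=\sum_{j\ge0}(H^\top)^j(R^\top-H^\top R)H^j .
\]
It follows that $\|\tilde M\|_F\le L\|R\|_F$. With the bounds on $P$, this is (\ref{eq:syl}). \qed

\section{Regularity in the sandwich model}\label{app:reg}

We prove Proposition~\ref{prop:reg}. Take $\sigma=\sigma_0\sqrt q$ with $\sigma_0$ small and fixed. Concentration of quadratic forms and a net give $\|e-\gamma\|\le L\sqrt q$, hence $\|a-\gamma\|\le L\sqrt q$. So for a large constant $L_1$, we have $z\notin\spec a$ and $\kappa(z)<1$ whenever $z$ is at distance at least $L_1\sqrt q$ from all the points $\alpha C_j$. It remains to consider $z=\alpha C_j+\sqrt q\,\zeta$ with $|\zeta|\le L_1$.

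\textit{The corner.} Let $p$ be the spectral projection of $\gamma$ at $\alpha C_j$, and work in $p\mathcal Mp$ with its normalized trace. The element $pep$ is the limit of a compound Wishart matrix. Its free $*$-cumulants of order $n$ are
\[
C_j^n(q\pi_j)^{n-1}\int b_1\cdots b_n\frac{\dd\omega}{2\pi},\qquad b_i\in\{b,\bar b\}.
\]
The element $pcp$ is circular of variance $\pi_j$ and free from $pap$. Subtracting cumulants, we find that $x_q=p(a-\gamma)p/\sqrt q$ is centered, with second moments
\[
v=\tau(x_q^*x_q)=\pi_j\Big(C_j^2\int|b|^2\frac{\dd\omega}{2\pi}-\sigma_0^2\Big),\qquad
t=\tau(x_q^2)=\pi_jC_j^2\int b^2\frac{\dd\omega}{2\pi}.
\]
These do not depend on $q$. The number $t$ is real, and $|t|<v$ for small $\sigma_0$. The cumulants of order $n\ge3$ are at most $L^nq^{n/2-1}$ in modulus. As $q\to0$, $x_q$ thus converges in $*$-moments to an elliptic element $x_0$.

Norms converge as well. Normalize the real and imaginary parts of $x_q$ to have unit variance. The canonical Fock space model of their joint cumulants~\cite[Lecture 21]{NS} gives two operators with the same joint moments, within $O(\sqrt q)$ in norm of a free semicircular pair. Since $\|y\|^2=\lim_n\tau((y^*y)^n)^{1/n}$, it follows that $\limsup_{q\to0}\|g(x_q)\|\le\|g(x_0)\|$ for every $*$-polynomial $g$. Applying this to $L-|\zeta-x|^2$, we see that $\zeta-x_q$ has a bounded inverse for small $q$, locally uniformly in $\zeta\notin\spec x_0$.

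\textit{The elliptic limit.} The Wick polynomials of $x_0$ are given by $Q_{-1}=0$, $Q_0=1$ and $Q_{n+1}=x_0Q_n-tQ_{n-1}$. They are orthogonal, with $\|Q_n\|_2^2=v^n$ and $\|Q_n\|\le(n+1)v^{n/2}$~\cite{BS}. For $\zeta=w+t/w$ with $|w|^2>v$, this gives
\[
(\zeta-x_0)^{-1}=\sum_{n\ge0}w^{-n-1}Q_n,\qquad\|(\zeta-x_0)^{-1}\|_2^2=\frac1{|w|^2-v}.
\]
The remaining $\zeta$ form a filled ellipse $\mathcal E$, on which the Brown measure of $x_0$ is uniform~\cite{BL}. By Weyl's inequality, $\tau(|\zeta-x_0|^{-2})\ge\int|\zeta-\lambda|^{-2}\dd\mu_{x_0}(\lambda)=\infty$ on $\mathcal E$.

\textit{The full operator.} The corner of $z-a$ at $1-p$ has a bounded inverse, and the off-diagonal blocks are $O(\sqrt q)$. Up to triangular factors $1+O(\sqrt q)$, the operator $z-a$ is therefore block diagonal, with Schur complement $\sqrt q\,(\zeta-x_q+O(\sqrt q))$. Locally uniformly off $\mathcal E$, it is invertible for small $q$, and
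\[
\kappa(\alpha C_j+\sqrt q\,\zeta)\to\frac{\sigma_0^2\pi_j}{|w|^2-v}.
\]
The derivatives in $\zeta$ converge too, by Cauchy's estimates for the bounded holomorphic function $\sqrt q\,(z-a)^{-1}$.

The functional $y\mapsto\tau(|y|^{-2})$ is lower semicontinuous under bounded convergence in $*$-moments. So for small $q$ we have $\kappa>1$ when $\zeta$ lies in a fixed neighborhood of $\mathcal E$. This proves (R1). In the variable $\zeta$, the level set $\{\kappa=1\}$ is a single curve, $C^1$-close to the ellipse $|w|^2=v+\sigma_0^2\pi_j$, and $\nabla\kappa\ne0$ on it. This proves (R2). The set $\Omega$ consists of one Jordan domain for each $j$, and their closures are disjoint, so there are no holes. \qed

\end{document}
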